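\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{An Analytical Framework for the Linear Best-Worst Method on Arbitrary Comparison Systems and its Application to Fuzzy Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear Best-Worst Method (BWM) obtains the weights of $n$ criteria from a minimax problem. Ratandhara and Kumar solved this problem in closed form for one expert who supplies the standard $2n-3$ exact comparisons. We solve it for every connected system of comparisons. There may be any number of experts, each with their own best and worst criteria. Comparisons may be missing, additional, interval-valued or unequally reliable, and hard constraints on weight ratios are allowed. Whenever the optimal value is nonzero, the optimal weights are unique and are given by an explicit formula. For exact comparisons, we show that every term of the formula is needed and determine all data that lead to a given solution. For a fixed number of BWM experts, the weights can be computed in $O(n)$ operations. We also obtain sharp consistency indices for three classes of systems. Finally, we solve the two-level linear $\alpha$-cut fuzzy BWM for inconsistent data, and show that a third level can destroy uniqueness, contrary to a recent claim.
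\end{abstract}

\section{Introduction}
Many methods of Multi-Criteria Decision-Making (MCDM) infer the weights of criteria from pairwise comparisons. In the Best-Worst Method (BWM) of Rezaei \cite{rezaei2015}, an expert compares each criterion only with the most and the least important ones. Its linear model \cite{rezaei2016} minimizes the largest of the deviations $|w_i-a_{ij}w_j|$.

Data often come in a less rigid form. Safarzadeh et al.\ \cite{safarzadeh} adapted the BWM to groups. Before the BWM appeared, Mikhailov had used linear deviations with individual tolerances for comparison matrices \cite{mikhailov2000} and for interval judgments \cite{mikhailov2004}, under the name fuzzy preference programming. Csat\'o and Boz\'oki \cite{csatobozoki} survey incomplete comparisons, of which the BWM is one pattern. Sharma and Kumar \cite{sharma} recently extended the linear BWM to triangular fuzzy weights and stated that their model always has a unique solution.

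Several models have been solved analytically. Wu et al.\ \cite{wu} treated the nonlinear BWM. Ratandhara and Kumar extended that work to other scales and to groups \cite{rkgeneral}, and also treated the multiplicative BWM \cite{rkmult}. For logarithmic minimax deviations, tropical algebra gives the solutions for a full matrix \cite{krivulin}. The result closest to ours is the closed form of Ratandhara and Kumar \cite{rklinear} for the linear BWM, recalled as Theorem~\ref{old}. It concerns one expert, exact values, equal tolerances and exactly the standard $2n-3$ comparisons. Its proof measures deviations against the weight of the worst criterion, through which every cycle of comparisons passes. This property is lost as soon as there is a second expert. We know of no earlier closed form for the linear model with groups, intervals or general patterns of comparisons.

In this article, we remove all of these restrictions (Theorem~\ref{main}). We divide the weights by the deviation, as in the Charnes--Cooper transformation \cite{charnes}. The constraints then form a monotone system with two variables per inequality, and the optimal weights are proportional to its greatest or least solution. The theory of such systems is classical. Extremal solutions were studied by Cottle and Veinott \cite{cottle}, and bounds from paths and cycles are due to Shostak \cite{shostak} and Aspvall and Shiloach \cite{aspvall}; see also Dadush et al.\ \cite{dadush}. Lemma~\ref{potential} and Propositions~\ref{greatest} and~\ref{least} are versions of these known facts, proved here for completeness. Our contribution is the resulting solution of the weighting problem, together with
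\begin{itemize}
\item a short formula for any group with common best and worst criteria (Theorem~\ref{group});
\item an exact description of the sensitivity to data, and a proof that the general formula has no redundant term (Theorem~\ref{sens});
\item sharp consistency indices for groups and general patterns (Theorem~\ref{ci});
\item the solution of the two-level model of \cite{sharma} for inconsistent data, and a counterexample to its uniqueness theorem with three levels (Section~\ref{fuzzy}).
\end{itemize}

Section 2 sets up the model. Section 3 derives the weights, analyses sensitivity and consistency, and works through four examples. Section 4 treats fuzzy weights, and Section 5 lists some remaining questions.

\section{Basic Concepts and the Linear Model in Brief}
\subsection{Preliminaries}
The criteria form the set $C=\{1,\ldots,n\}$, where $n\geq3$. Inequalities between vectors are read coordinatewise. A \emph{judgment} on an ordered pair $(i,j)$ of distinct criteria consists of an interval $[l,u]\subset(0,\infty)$ for the ratio $w_i/w_j$ and a tolerance $\tau>0$. At deviation level $\epsilon$, it requires
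\begin{equation}\label{judgment}
w_i-uw_j\leq\tau\epsilon,\qquad lw_j-w_i\leq\tau\epsilon .
\end{equation}
It is \emph{crisp}, with value $a$, if $l=u=a$. In that case \eqref{judgment} reads $|w_i-aw_j|\leq\tau\epsilon$. We also allow hard constraints $w_i\leq gw_j$. The next definition covers both kinds of information.

\begin{definition}
A \emph{comparison system} is a finite directed multigraph $(C,E)$ without loops, in which each arc $e$ has a tail $t(e)$, a head $h(e)$, a gain $g_e>0$ and a tolerance $d_e\geq0$. An arc is \emph{hard} if $d_e=0$ and \emph{soft} otherwise. We require that
\begin{itemize}
\item[(A1)] the graph is strongly connected and has a soft arc;
\item[(A2)] some positive vector $z$ satisfies $z_{t(e)}\leq g_ez_{h(e)}$ for all hard arcs $e$.
\end{itemize}
\end{definition}

A judgment supplies a \emph{forward} arc $i\to j$ with $(g,d)=(u,\tau)$ and a \emph{backward} arc $j\to i$ with $(g,d)=(1/l,\tau/l)$. A hard constraint supplies one hard arc. Thus (A1) holds whenever the judgments connect the criteria, and (A2) says that the hard constraints permit positive weights.

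\subsection{Linear BWM and its General Form}
Given a comparison system and a positive vector $\mu$, we study the problem
\begin{equation}\label{problem}
\begin{split}
&\min\ \epsilon\\
&\text{subject to: } w_{t(e)}-g_ew_{h(e)}\leq d_e\epsilon\ \text{ for all } e\in E,\qquad \mu\cdot w=1,\quad w\geq0,\quad \epsilon\in\mathbb R .
\end{split}
\end{equation}
Its optimal value is denoted by $\epsilon^*$. We take $\mu=(1,\ldots,1)$, except in Theorem~\ref{main}, Proposition~\ref{time} and Section~\ref{fuzzy}. For interval judgments, \eqref{problem} is Mikhailov's linear program \cite{mikhailov2004} with satisfaction level $1-\epsilon$. A negative $\epsilon$ means that all ratios lie strictly inside their intervals.

Let $b$ and $w$, when used as indices, denote the best and the worst criterion, and put $D=C\setminus\{b,w\}$. The \emph{BWM pairs} are $(b,w)$ and $(b,i),(i,w)$ for $i\in D$. The linear BWM is the case of \eqref{problem} with one crisp judgment $a_{ij}$ of tolerance $1$ on each BWM pair. Its known solution can be written as follows.

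\begin{theorem}[{\cite[Theorem 2]{rklinear}}]\label{old}
Let $\eta$ be the largest of the numbers
\[
\frac{a_{bw}-a_{bi}a_{iw}}{a_{bi}+2},\qquad \frac{a_{bj}a_{jw}-a_{bw}}{a_{bj}+2},\qquad \frac{a_{bj}a_{jw}-a_{bi}a_{iw}}{a_{bi}+a_{bj}+2}\qquad(i,j\in D).
\]
According to the kind of term that attains $\eta$, let $\beta$ be $a_{bw}-\eta$, $a_{bw}+\eta$ or $a_{bi}a_{iw}+(a_{bi}+1)\eta$. The optimal weights of the linear BWM satisfy $w_b/w_w=\beta$ and $w_k/w_w=\min\{a_{kw}+\eta,(\beta+\eta)/a_{bk}\}$ for $k\in D$, and $\epsilon^*=\eta w_w$.
\end{theorem}

Our proofs do not use this theorem.

\section{An Analytical Framework for Arbitrary Comparison Systems}
We first solve problem \eqref{problem} and examine how the solution depends on the data. We then find the largest possible values of $\epsilon^*$ and give examples.

\subsection{Calculation of Weights}
\textbf{Notations:}
\begin{itemize}
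\item For a directed walk $P=(e_1,\ldots,e_s)$, put
\[
g(P)=\prod_{q=1}^s g_{e_q},\qquad d(P)=\sum_{q=1}^s g_{e_1}\cdots g_{e_{q-1}}d_{e_q}.
\]
The empty walk has $g=1$ and $d=0$. A path repeats no vertex. A cycle is a nonempty closed walk, with a specified starting vertex, that has no other repetition.
\item A cycle is \emph{soft} if it contains a soft arc. Soft cycles exist by (A1). Put
\[
\gamma=\min\{g(Z): Z\text{ is a soft cycle}\}.
\]
By (A2), a cycle of hard arcs has gain at least $1$. So $\gamma<1$ exactly when some cycle has gain below $1$.
\item A \emph{lasso from} $i$ is a pair $(P,Z)$, where $P$ is a possibly empty path from $i$ to a vertex $v$, and $Z$ is a cycle starting at $v$ and meeting $P$ only in $v$. A \emph{lasso into} $i$ is defined in the same way, with $P$ running from $v$ to $i$. Put
\[
\varphi(P,Z)=d(P)+\frac{g(P)\,d(Z)}{1-g(Z)},\qquad
\psi(P,Z)=\frac{1}{g(P)}\left(d(P)+\frac{d(Z)}{g(Z)-1}\right).
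\]
\item For $i\in C$, define
\begin{align}
x_i^+&=\min\{\varphi(P,Z):(P,Z)\text{ is a lasso from } i,\ g(Z)<1\}&&\text{if }\gamma<1,\label{xplus}\\
x_i^-&=\max\{\psi(P,Z):(P,Z)\text{ is a lasso into } i,\ g(Z)>1\}&&\text{if }\gamma>1.\label{xminus}
\end{align}
These sets are nonempty, since a shortest path to or from a given cycle forms a lasso with it.
\item Let $X^{\pm}=\{y\geq0: y_{t(e)}\leq g_ey_{h(e)}\pm d_e\text{ for all }e\in E\}$. An arc is \emph{tight} at $y$ if its inequality is an equality. Composing the inequalities along a walk $P$ from $i$ to $j$ gives
\begin{equation}\label{walk}
y_i\leq g(P)y_j\pm d(P)\qquad(y\in X^\pm),
\end{equation}
with equality if and only if all arcs of $P$ are tight.
\end{itemize}

\begin{lemma}\label{potential}
Consider a finite directed multigraph with positive gains. If no cycle has gain below $1$, some positive vector $z$ satisfies $z_{t(e)}\leq g_ez_{h(e)}$ for all arcs. If no cycle has gain above $1$, some positive vector $z$ satisfies $z_{t(e)}\geq g_ez_{h(e)}$ for all arcs.
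\end{lemma}
\begin{proof}
In the first case, let $z_i$ be the infimum of the gains of all walks from $i$, including the empty one. Deleting a cycle from a walk does not increase its gain. So the infimum is attained by a path and is positive. Placing $e$ in front of a minimizing walk from $h(e)$ gives $z_{t(e)}\leq g_ez_{h(e)}$. In the second case, use the supremum.
\end{proof}

\begin{proposition}\label{greatest}
The set $X^+$ has the following properties.
\begin{enumerate}
\item If $\gamma\geq1$, it contains all positive multiples of some positive vector. If $\gamma<1$, then $x^+$ is positive and is its greatest element.
\item Let $y\in X^+$. We have $\gamma<1$ and $y=x^+$ if and only if from every vertex there is a lasso with $g(Z)<1$ whose arcs are all tight at $y$. If there are no hard arcs, this holds if and only if every vertex is the tail of an arc that is tight at $y$.
\end{enumerate}
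\end{proposition}
\begin{proof}
For $\gamma\geq1$, take the vector given by Lemma~\ref{potential}. Now let $\gamma<1$. Let $(P,Z)$ be a lasso from $i$ with $g(Z)<1$, where $Z$ starts at $v$. For $y\in X^+$, applying \eqref{walk} to $Z$ and then to $P$ gives
\begin{equation}\label{bound}
y_v\leq\frac{d(Z)}{1-g(Z)},\qquad y_i\leq\varphi(P,Z).
\end{equation}
The last inequality is an equality exactly when all arcs of the lasso are tight. By \eqref{bound}, $X^+$ is compact. It contains $0$, and it is closed under coordinatewise maxima because the gains are positive. The maximum of $n$ points, each maximizing one coordinate, is therefore a greatest element $x$ of $X^+$. Moreover, $x\leq x^+$.

Fix $i$. Let $R$ be the set of vertices reachable from $i$ along arcs that are tight at $x$. Let $E'$ be the set of tight arcs with tail in $R$; their heads also lie in $R$. Suppose that $E'$ has no cycle of gain below $1$. Take $z$ from Lemma~\ref{potential} for $(R,E')$ and extend it by zero outside $R$. Every tight arc then satisfies $z_{t(e)}\leq g_ez_{h(e)}$, trivially so if its tail is outside $R$. Hence $x+\delta z\in X^+$ for small $\delta>0$, which is impossible. So $E'$ has a cycle of gain below $1$. A shortest path in $E'$ from $i$ to this cycle gives a tight lasso. Thus $x_i=\varphi(P,Z)\geq x_i^+$ for this lasso, and $x=x^+$. The cycle is soft, so $x_i>0$.

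This also proves that both conditions in statement 2 are necessary. Conversely, tight lassos with $g(Z)<1$ give $\gamma<1$ and $y\geq x^+$, and hence $y=x^+$. Finally, suppose that all arcs are soft and that every vertex is the tail of a tight arc. Following tight arcs from $i$ until a vertex $v$ repeats gives a tight lasso. For this lasso $(1-g(Z))y_v=d(Z)>0$, so $g(Z)<1$.
\end{proof}

\begin{proposition}\label{least}
The set $X^-$ is nonempty if and only if $\gamma>1$. In that case $x^-$ is positive and is its least element.
\end{proposition}
\begin{proof}
If $y\in X^-$ and $Z$ is a soft cycle starting at $v$, then \eqref{walk} gives $(g(Z)-1)y_v\geq d(Z)>0$. So $\gamma>1$. Conversely, let $\gamma>1$ and choose $\rho\in(0,1)$ with $\rho^n\gamma\geq1$. After the gains of the soft arcs are multiplied by $\rho$, no cycle has gain below $1$. Lemma~\ref{potential} then gives $z>0$ such that, for the original gains, $g_ez_{h(e)}-z_{t(e)}$ is nonnegative on hard arcs and positive on soft arcs. A large multiple of $z$ lies in $X^-$.

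Each coordinate attains its minimum on the polyhedron $X^-$, which is closed under coordinatewise minima. So $X^-$ has a least element $x$. By \eqref{walk}, $x_i\geq\psi(P,Z)$ for every lasso into $i$ with $g(Z)>1$. Taking a soft cycle shows that $x\geq x^->0$.

Fix $i$. Let $R$ be the set of vertices from which $i$ can be reached along arcs that are tight at $x$, and let $E'$ be the set of tight arcs with head in $R$. Suppose that $E'$ has no cycle of gain above $1$. Take $z$ from the second part of Lemma~\ref{potential} for $(R,E')$ and extend it by zero. Every tight arc satisfies $z_{t(e)}\geq g_ez_{h(e)}$. Since $x>0$, we get $x-\delta z\in X^-$ for small $\delta>0$, which is impossible. So there is a tight lasso into $i$ with $g(Z)>1$, and $x_i=\psi(P,Z)\leq x_i^-$.
\end{proof}

\begin{theorem}\label{main}
For every comparison system and every positive vector $\mu$, problem \eqref{problem} is solved as follows.
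\begin{enumerate}
\item If $\gamma<1$, the optimal solution is unique and, with $x^+$ as in \eqref{xplus}, equals
\[
w^*=\frac{x^+}{\mu\cdot x^+},\qquad \epsilon^*=\frac{1}{\mu\cdot x^+}.
\]
\item If $\gamma>1$, the optimal solution is unique and, with $x^-$ as in \eqref{xminus}, equals
\[
w^*=\frac{x^-}{\mu\cdot x^-},\qquad \epsilon^*=-\frac{1}{\mu\cdot x^-}.
\]
\item If $\gamma=1$, then $\epsilon^*=0$. Let $G_{ij}$ be the least gain of a path from $i$ to $j$, with $G_{ii}=1$. The optimal weights are exactly the normalizations of the vectors $(\min_jG_{ij}y_j)_{i\in C}$ with $y>0$. They are unique if and only if $G_{ij}G_{ji}=1$ for all $i,j$.
\end{enumerate}
In particular, optimal weights are always positive, and for $\gamma\neq1$ their ratios do not depend on $\mu$.
\end{theorem}
\begin{proof}
Suppose that $(w,\epsilon)$ is feasible and $\epsilon\leq0$. Then $w_{t(e)}\leq g_ew_{h(e)}$ for all arcs. Since $w\neq0$, strong connectivity gives $w>0$. For a soft cycle $Z$ starting at $v$, composing the constraints gives $(1-g(Z))w_v\leq d(Z)\epsilon$. Hence, for feasible points,
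\begin{equation}\label{sign}
\epsilon\leq0\ \Longrightarrow\ \gamma\geq1,\qquad\qquad \epsilon<0\ \Longrightarrow\ \gamma>1.
\end{equation}

Let $\gamma<1$. The stated point is feasible because $x^+\in X^+$. By \eqref{sign}, any feasible $(w,\epsilon)$ has $\epsilon>0$, so $w/\epsilon\in X^+$. Proposition~\ref{greatest} gives $w\leq\epsilon x^+$, and hence $1\leq\epsilon\,\mu\cdot x^+$. Since $\mu>0$, equality forces $w=\epsilon x^+$.

Let $\gamma>1$. The stated point is feasible because $x^-\in X^-$. Any feasible $(w,\epsilon)$ with $\epsilon<0$ has $w/|\epsilon|\in X^-$. Proposition~\ref{least} gives $w\geq|\epsilon|x^-$, and hence $1\geq|\epsilon|\,\mu\cdot x^-$. Equality again determines $w$.

Let $\gamma=1$. No walk from $i$ to $j$ has gain below $G_{ij}$, so $G_{t(e)j}\leq g_eG_{h(e)j}$ for all $e$ and $j$. Thus the columns of $G$ and the stated vectors, once normalized, are feasible with $\epsilon=0$. By \eqref{sign}, they are optimal. Conversely, an optimal $w$ is positive and satisfies $w_i\leq G_{ij}w_j$, with equality for $j=i$. So it has the stated form with $y=w$. Finally, $1/G_{ji}\leq w_i/w_j\leq G_{ij}$, and columns $i$ and $j$ of $G$ attain the two bounds. This gives the criterion for uniqueness.
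\end{proof}

Statement 3 is the familiar tropical description of vectors satisfying ratio bounds (compare \cite{krivulin}), and is included to cover every case.

For a group with common best and worst criteria, the solution takes a form close to that of Theorem~\ref{old}. Suppose that each BWM pair $(i,j)$ carries one or more judgments of tolerance $1$, and that there are no other arcs. Let $l_{ij}$ be the largest lower endpoint and $u_{ij}$ the smallest upper endpoint of these judgments. When experts disagree, $l_{ij}$ may exceed $u_{ij}$. Put $D_0=D\cup\{0\}$ and
\begin{gather*}
U_0=u_{bw},\qquad L_0=l_{bw},\qquad p_0=q_0=1,\\
U_i=u_{bi}u_{iw},\qquad L_i=l_{bi}l_{iw},\qquad p_i=u_{bi}+1,\qquad q_i=l_{bi}+1\qquad(i\in D).
\end{gather*}

\begin{theorem}\label{group}
In this setting, let
\begin{align*}
\theta&=\max\left\{0,\ \frac{l_{bi}-u_{bi}}{l_{bi}+u_{bi}}: i\in D\right\},\\
\eta&=\max\left\{0,\ \frac{L_j-U_i}{p_i+q_j},\ \frac{\theta L_j}{1+\theta q_j},\ \frac{l_{kw}-u_{kw}}{2}: i,j\in D_0,\ k\in D\right\}.
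\end{align*}
Then $\epsilon^*>0$ if and only if $\eta>0$. In that case, reading $1/\theta$ as $+\infty$ when $\theta=0$, put
\[
\beta=\min\left\{\frac\eta\theta,\ \min_{i\in D_0}(U_i+p_i\eta)\right\},\qquad
v_i=\min\left\{u_{iw}+\eta,\ \frac{\beta+\eta}{l_{bi}}\right\},\qquad
\sigma=1+\beta+\sum_{i\in D}v_i .
\]
The unique optimal solution is
\[
w_b^*=\frac\beta\sigma,\qquad w_i^*=\frac{v_i}\sigma\quad(i\in D),\qquad w_w^*=\frac1\sigma,\qquad\epsilon^*=\frac\eta\sigma .
\]
\end{theorem}
\begin{proof}
A vector $y\geq0$ lies in $X^+$ if and only if $L_0y_w-q_0\leq y_b\leq U_0y_w+p_0$ and, for all $i\in D$,
\begin{equation}\label{elim1}
\max\left\{\frac{y_b-1}{u_{bi}},\ l_{iw}y_w-1\right\}\leq y_i\leq\min\left\{u_{iw}y_w+1,\ \frac{y_b+1}{l_{bi}}\right\}.
\end{equation}
For $y_b,y_w\geq0$, the upper bounds are positive. So a suitable $y_i\geq0$ exists exactly when each lower bound is at most each upper bound. These four conditions are
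\[
y_b\leq U_iy_w+p_i,\quad (l_{bi}-u_{bi})y_b\leq l_{bi}+u_{bi},\quad (l_{iw}-u_{iw})y_w\leq2,\quad L_iy_w-q_i\leq y_b .
\]
Hence $(y_b,y_w)\geq0$ extends to a point of $X^+$ if and only if $(l_{kw}-u_{kw})y_w\leq2$ for all $k\in D$ and
\begin{equation}\label{elim2}
\max_{j\in D_0}(L_jy_w-q_j)\leq y_b\leq\min\left\{\frac1\theta,\ \min_{i\in D_0}(U_iy_w+p_i)\right\}.
\end{equation}
Comparing the bounds in \eqref{elim2} in the same way gives $(L_j-U_i)y_w\leq p_i+q_j$ and $\theta L_jy_w\leq1+\theta q_j$. So $y_w\geq0$ extends to a point of $X^+$ if and only if $\eta y_w\leq1$.

By Proposition~\ref{greatest}, the coordinate $y_w$ is bounded on $X^+$ exactly when $\gamma<1$, that is, when $\epsilon^*>0$. This proves the first claim. If $\eta>0$, the greatest element has $x_w^+=1/\eta$, and it attains the upper bounds in \eqref{elim2} and \eqref{elim1}. Thus $x_b^+=\beta/\eta$ and $x_i^+=v_i/\eta$, and Theorem~\ref{main} gives the solution.
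\end{proof}

\begin{remark}
For one expert with crisp data, $\theta=0$ and $\eta$ is the number in Theorem~\ref{old}. If $\eta>0$ is attained by $i,j\in D_0$, then \eqref{elim2} forces $\beta=U_i+p_i\eta=L_j-q_j\eta$. The three cases of Theorem~\ref{old} are $j=0$, $i=0$ and $i,j\in D$.
\end{remark}

The formula in Theorem~\ref{old} has order $n^2$ terms. The weights can nevertheless be found in linear time, and under much weaker assumptions. We use Megiddo's theorem \cite{megiddo}: a linear program with a fixed number of variables and $N$ constraints can be solved with $O(N)$ arithmetic operations and comparisons.

\begin{proposition}\label{time}
Fix $k$. Suppose that at most $k$ arcs join any ordered pair of vertices. Suppose also that we are given a nonempty set $K$ of at most $k$ vertices whose removal leaves weakly connected components of at most $k$ vertices each. Then $O(n)$ operations decide which case of Theorem~\ref{main} holds and, if $\gamma\neq1$, compute the optimal solution.
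\end{proposition}
\begin{proof}
Each component occurs in a bounded number of inequalities, and these involve only that component and $K$. Fourier--Motzkin elimination removes its variables in bounded time. We obtain descriptions of the projections of $X^+$ and $X^-$ to $\mathbb R^K$ by $O(n)$ inequalities.

Maximize $\sum_{i\in K}y_i$ over the first projection. By Proposition~\ref{greatest}, the maximum is finite exactly when $\gamma<1$, and then the only maximizer is the restriction of $x^+$. Otherwise, minimize the same sum over the second projection. By Proposition~\ref{least}, this is feasible exactly when $\gamma>1$, and then it yields the restriction of $x^-$. Both programs take $O(n)$ operations. With the coordinates in $K$ fixed, maximizing (respectively, minimizing) the sum over each component gives the remaining coordinates in bounded time per component.
\end{proof}

For $r$ BWM experts, take $k=2r$ and let $K$ consist of all their best and worst criteria. For an unrestricted system with $\gamma<1$, the greatest element $x^+$ can be computed in strongly polynomial time \cite{dadush}.

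We turn to sensitivity. Fix a family $J$ of $M$ ordered pairs that connects $C$, with repetitions allowed, and fix tolerances $\tau_f>0$ for $f\in J$. The data are crisp values $A=(a_f)_{f\in J}\in(0,\infty)^M$, and there are no hard arcs. We call $A$ \emph{inconsistent} if $\epsilon^*>0$. A lasso is \emph{proper} unless its cycle consists of the two arcs of one judgment. Such a cycle has gain $1$, so only proper lassos can occur in \eqref{xplus}.

A \emph{selection} is an injective map $\pi:C\to J$ such that $\pi(i)$ involves $i$ for every $i$. For $x>0$ and $f=(i,j)$, put $a_f^\pm(x)=(x_i\pm\tau_f)/x_j$. Let $B_\pi(x)$ be the box of all $A\in(0,\infty)^M$ such that, for each $f=(i,j)$,
\[
a_f=a_f^-(x)\ \text{ if } f=\pi(i),\qquad a_f=a_f^+(x)\ \text{ if } f=\pi(j),\qquad a_f^-(x)\leq a_f\leq a_f^+(x)\ \text{ otherwise.}
\]

\begin{theorem}\label{sens}
For every such family $J$, we have the following.
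\begin{enumerate}
\item Let $w$ be a positive normalized vector and let $\epsilon>0$. The set of data with optimal solution $(w,\epsilon)$ is exactly $\bigcup_\pi B_\pi(w/\epsilon)$. Each nonempty box has dimension $M-n$.
\item For almost all inconsistent data, there are exactly $n$ judgments with a tight arc at $x^+$. Changing any one of them alone changes $(w^*,\epsilon^*)$. Small simultaneous changes of the other $M-n$ judgments leave it unchanged.
\item Every proper lasso from $i$ is the only minimizer in \eqref{xplus} on some nonempty open set of data. Distinct proper lassos from $i$ give distinct rational functions $\varphi$ of $A$. Consequently, if $w_i^*/\epsilon^*$ agrees at each inconsistent $A$ with some member of a finite list of rational functions, then the list contains all of these functions.
\end{enumerate}
\end{theorem}
\begin{proof}
A positive vector $x$ lies in $X^+$ exactly when $a_f^-(x)\leq a_f\leq a_f^+(x)$ for all $f$. The forward arc of $f$ is tight when $a_f=a_f^-(x)$, and the backward arc is tight when $a_f=a_f^+(x)$. They cannot both be tight. So choosing a tight outgoing arc at every vertex amounts to choosing a selection $\pi$ with $A\in B_\pi(x)$. The first claim of statement 1 now follows from Proposition~\ref{greatest} and Theorem~\ref{main}. A nonempty box fixes $n$ coordinates, and the others range over nondegenerate intervals.

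For statement 2, choose $\pi$ with $A\in B_\pi(x^+)$. The selected arcs form a tight lasso from each vertex. So $x^+=x^\pi(A)$, where the rational map $x^\pi$ is given by $\varphi$ and involves only the selected values. If an unselected $f$ has a tight arc, then $a_f=a_f^\pm(x^\pi(A))$ for one of the signs. This equation describes the graph of a function of the other coordinates, which has measure zero. There are finitely many such graphs. Outside them, each unselected $a_f$ lies strictly inside its interval, so small changes stay in $B_\pi(x^+)$. A change of $a_{\pi(i)}$ alone leaves $i$ with no tight outgoing arc at the old $x^+$, so the optimal solution changes.

For statement 3, let $\Lambda$ be a proper lasso from $i$. Let each vertex of $\Lambda$ select the judgment of its outgoing arc in $\Lambda$. Let every other vertex select a judgment that joins it to a vertex nearer to $\Lambda$. This is a selection $\pi$. Take any $x$ whose coordinates exceed all the tolerances, and define $A\in B_\pi(x)$ by placing each unselected value at the midpoint of its interval. Exactly the selected arcs are tight at $x$. As in Proposition~\ref{greatest}, their cycles have gain below $1$, and $x=x^\pi(A)$.

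For $A'$ near $A$, the vector $x^\pi(A')$ makes the selected arcs tight. By continuity it is positive and satisfies all other inequalities strictly. It is therefore the vector $x^+$ for $A'$. The only tight lasso from $i$ is $\Lambda$, so the equality case of \eqref{bound} shows that $\Lambda$ is the only minimizer.

Where $g(Z)<1$, the value $\varphi(P,Z)$ is strictly increasing in the gain and in the tolerance of each arc of the lasso. Thus it increases strictly with $a_f$ if the lasso uses the forward arc of $f$, and decreases strictly if it uses the backward arc. Two proper lassos from $i$ with the same rational function therefore use the same judgments. They can then differ only in the direction of the cycle. The reverse of $Z$ has gain $1/g(Z)$ and tolerance $d(Z)/g(Z)$. So reversal changes the sign of the nonzero term $g(P)d(Z)/(1-g(Z))$, and the two functions differ.

Finally, finitely many zero sets of nonzero polynomials cannot cover a nonempty open set. So some member of the given list equals $\varphi(\Lambda)$ identically.
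\end{proof}

For the standard BWM, \cite[Corollary 1]{rklinear} gives sufficient conditions under which the solution is unchanged. Statement 1 gives a necessary and sufficient condition for every family $J$.

\begin{remark}
In the standard BWM, there are $(n-1)(n-2)$ proper lassos from the worst criterion. For a complete comparison matrix, there are
\[
\sum_{s=3}^n(s-2)\frac{(n-1)!}{(n-s)!}\geq(n-2)\,(n-1)!
\]
from each criterion: choose a path with $s$ vertices and close it in one of $s-2$ ways. So no polynomially long list of rational expressions for $w_i^*/\epsilon^*$ exists in general. This remains true on a bounded scale. If $i<j$ for all $(i,j)\in J$, taking $x_i=T(2n-i)$ with large $T$ in the proof places the open sets inside $(1,2)^M$.
\end{remark}

\subsection{Consistency Analysis}
The consistency ratio of a data set is $\epsilon^*/\mathrm{CI}$, where the Consistency Index (CI) is the largest value of $\epsilon^*$ in the relevant class of data. For one BWM expert, CI was found in \cite{rklinear}. We determine it for three wider classes.

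\begin{theorem}\label{ci}
Let $a>1$ be real. Consider connected families of crisp judgments with tolerance $1$ and values in $[1,a]$, without hard constraints. Each of the following bounds holds and is attained for every $n\geq3$.
\begin{enumerate}
\item For an arbitrary family, $\displaystyle\epsilon^*\leq\frac{a-1}{n}$.
\item If $i<j$ for every judged pair $(i,j)$, then $\displaystyle\epsilon^*\leq(a-1)\left(n+\frac{a^n-1}{a^{n-1}-1}\right)^{-1}$.
\item For any number of BWM experts with common best and worst criteria,
\[
\epsilon^*\leq\frac{a^2-1}{a^2+2(n-1)a+n+1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bounds we may assume $\epsilon^*>0$, so that $1/\epsilon^*=\sum_ix_i^+$.

The constant vector with entries $1/(a-1)$ lies in $X^+$. Hence $x_i^+\geq1/(a-1)$, which gives the first bound. For equality, take two BWM experts who give the value $a$ to every comparison, one with $(b,w)=(1,n)$ and the other with $(b,w)=(n,1)$. Every criterion is the second member of some judged pair, and the backward arc of that judgment is tight at the constant vector. By Proposition~\ref{greatest}, this vector is $x^+$.

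For statement 2, put $y_i=x_i^+-1/(a-1)\geq0$ and choose a tight outgoing arc at each vertex. A tight forward arc $i\to j$ gives $x_i^+\geq x_j^++1$, so $y_i\geq y_j+1$. A tight backward arc $j\to i$ gives $x_j^+\geq(x_i^++1)/a$, so $y_j\geq y_i/a$. Let $S$ be the set of vertices whose chosen arc is forward. Backward arcs lower the index, so the chosen arcs lead from $j$ into $S$ in at most $j-1$ backward steps. With $\kappa=\min_{i\in S}y_i$, we obtain $y_j\geq\kappa a^{1-j}$ for all $j$. The forward arc at a vertex attaining $\kappa$ now gives $\kappa\geq1+\kappa a^{1-n}$. Therefore
\[
\sum_{j=1}^nx_j^+\geq\frac n{a-1}+\frac{1}{1-a^{1-n}}\sum_{j=1}^na^{1-j}=\frac1{a-1}\left(n+\frac{a^n-1}{a^{n-1}-1}\right).
\]
For equality, take $a_{i,i+1}=a$ and $a_{ij}=1$ for $j\geq i+2$, and put
\[
x_j=\frac1{a-1}+\frac{a^{1-j}}{1-a^{1-n}}.
\]
Then $ax_{i+1}-x_i=1$, and $0\leq x_i-x_j\leq x_1-x_n=1$ for $i<j$. So $x\in X^+$, and the arcs $i+1\to i$ and $1\to n$ are tight. Hence $x=x^+$.

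For statement 3, note that for nonnegative weights the constraint with value $a_{ij}\in[1,a]$ follows from the two constraints with values $1$ and $a$. So $\epsilon^*$ is largest for two experts, of whom one always answers $1$ and the other always answers $a$. Apply Theorem~\ref{group} with $u_{ij}=1$ and $l_{ij}=a$. Then $\theta=(a-1)/(a+1)$ and
\[
\eta=\max\left\{\frac{a-1}2,\ \frac{a(a-1)}{a+1},\ \frac{a^2-1}{a+2}\right\}=\frac{a^2-1}{a+2},\qquad
\beta=\frac{a^2+a+1}{a+2},\qquad v_i=\frac{2a+1}{a+2}.
\]
Thus $(a+2)\sigma=a^2+2(n-1)a+n+1$, and $\eta/\sigma$ is the stated bound.
\end{proof}

Table~\ref{citable} lists the values for $a=9$. The index for one expert is too small to normalize the deviation of a group.

\begin{table}[ht]
\centering
\caption{Consistency indices for $a=9$}\label{citable}
\begin{tabular}{@{}lccccc@{}}
\toprule
Class of data & $n=3$ & $n=4$ & $n=5$ & $n=6$ & $n=7$\\
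\midrule
One BWM expert with $a_{bw}=9$ \cite{rklinear} & 0.3445 & 0.3051 & 0.2738 & 0.2483 & 0.2271\\
Common best and worst criteria & 0.6612 & 0.5714 & 0.5031 & 0.4494 & 0.4061\\
Common order of the criteria & 0.6612 & 0.6149 & 0.5714 & 0.5333 & 0.5000\\
Arbitrary family & 2.6667 & 2.0000 & 1.6000 & 1.3333 & 1.1429\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Numerical Examples}
Each example has a feature that Theorem~\ref{old} does not cover. We write $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})$. Tolerances equal $1$ unless stated otherwise.

\medskip\noindent\textbf{Example 1 (two experts).} Let $b=1$ and $w=4$. One expert gives $A_b=(1,2,4,8)$ and $A_w=(8,4,2,1)$. The other gives $A_b=(1,4,2,8)$ and $A_w=(8,2,4,1)$. In Theorem~\ref{group} we have $\theta=1/3$, and the three families of terms defining $\eta$ have maxima $3/2$, $2$ and $1$. So $\eta=2$ comes from a term with no counterpart for one expert. We get $\beta=6$ and $v_2=v_3=2$. Hence $w^*=(6,2,2,1)/11$ and $\epsilon^*=2/11$.

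\medskip\noindent\textbf{Example 2 (different best criteria).} One expert gives $a_{12}=2$, $a_{13}=4$ and $a_{23}=2$. A second expert, with tolerance $2$, gives $a_{21}=2$, $a_{23}=4$ and $a_{13}=2$. The backward arcs of $a_{21}$ and $a_{12}$ form a cycle $Z$ at vertex $1$ with $g(Z)=1/4$ and $d(Z)=5/4$, whose value is $5/3$. The same cycle started at vertex $2$ has value $4/3$. Entering it from vertex $3$ through the first expert's $a_{13}$ gives $2/3$. The vector $(5,4,2)/3$ lies in $X^+$, so it equals $x^+$. Hence $w^*=(5,4,2)/11$ and $\epsilon^*=3/11$.

\medskip\noindent\textbf{Example 3 (hard constraints).} Let $b=1$, $w=4$, $A_b=(1,1,1,9)$ and $A_w=(9,1,9,1)$. The linear BWM returns $(19,11,27,3)/60$, which ranks criterion $3$ above the best criterion. Add the hard constraints $w_i\leq w_1$. The vector $(19,11,19,3)/8$ lies in $X^+$. The hard arc $3\to1$ is tight there, as is the cycle $1\to2\to4\to1$ of gain $1/9$. Hence $w^*=(19,11,19,3)/52$ and $\epsilon^*=2/13$.

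\medskip\noindent\textbf{Example 4 (compatible intervals).} Take the intervals $[1,3]$, $[1,3]$ and $[2,6]$ on the pairs $(1,2)$, $(2,3)$ and $(1,3)$. The cycle $3\to2\to3$ has gain $3$ and tolerance $2$, so every $y\in X^-$ has $y_3\geq1$. The arcs $3\to2\to1$ then give $y_2\geq2$ and $y_1\geq3$. Since $(3,2,1)\in X^-$, this vector is $x^-$. Hence $w^*=(3,2,1)/6$ and $\epsilon^*=-1/6$.

\section{An Application to Fuzzy Weights}\label{fuzzy}
A triangular fuzzy number is a triple $\tilde a=(a^l,a^m,a^u)$ with $a^l\leq a^m\leq a^u$. Its $\alpha$-cut has the endpoints $a^l(\alpha)=(1-\alpha)a^l+\alpha a^m$ and $a^u(\alpha)=(1-\alpha)a^u+\alpha a^m$. Suppose that each BWM pair carries a positive triangular comparison $\tilde a_{ij}$, and let $F\subset[0,1]$ be a finite set of levels containing $0$ and $1$. The linear $\alpha$-cut fuzzy BWM \cite[model (25)]{sharma} is
\begin{equation}\label{fbwm}
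\begin{split}
&\min\ \epsilon\quad\text{subject to:}\\
&|w_i^l(\alpha)-a_{ij}^l(\alpha)w_j^u(\alpha)|\leq\epsilon,\qquad |w_i^u(\alpha)-a_{ij}^u(\alpha)w_j^l(\alpha)|\leq\epsilon\\
&\qquad\text{for all BWM pairs $(i,j)$ and all }\alpha\in F,\\
&0\leq w_i^l\leq w_i^m\leq w_i^u\quad(i\in C),\qquad \sum_{i\in C}\frac{w_i^l+4w_i^m+w_i^u}{6}=1.
\end{split}
\end{equation}

\begin{corollary}\label{twolevel}
For $F=\{0,1\}$, problem \eqref{fbwm} is an instance of \eqref{problem} on $3n$ vertices. If its optimal value is positive, the optimal fuzzy weights are unique, are the normalization of the vector \eqref{xplus}, and can be computed in $O(n)$ operations.
\end{corollary}
\begin{proof}
Use vertices $i^l,i^m,i^u$, with $\mu$-entries $1/6$, $4/6$ and $1/6$. The comparison $\tilde a_{ij}$ gives crisp judgments on $(i^l,j^u)$, $(i^m,j^m)$ and $(i^u,j^l)$, with values $a_{ij}^l$, $a_{ij}^m$ and $a_{ij}^u$ and tolerance $1$. The order constraints give hard arcs $i^l\to i^m\to i^u$ of gain $1$. The all-ones vector verifies (A2).

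The vertices $i^m$ are mutually reachable. Each BWM pair $(i,j)$ gives the walks $i^m\to i^u\to j^l\to j^m$ and $j^m\to j^u\to i^l\to i^m$, and these walks cover all vertices. So (A1) holds, and Theorem~\ref{main} applies. Removing the six vertices of the best and worst criteria leaves components with three vertices each. Thus Proposition~\ref{time} applies with $k=6$.
\end{proof}

Theorem 1 of \cite{sharma} asserts that \eqref{fbwm} has a unique optimal solution for every $F$. This fails already for three levels, with comparisons from the scale used in that paper. So the uniqueness in Corollary~\ref{twolevel} does not extend to arbitrary $F$.

\begin{proposition}\label{counter}
Let $n=4$, $b=1$, $w=4$, $F=\{0,4/5,1\}$ and
\[
\tilde a_{12}=\tilde a_{24}=(1,1,1),\qquad \tilde a_{14}=(9,9,9),\qquad \tilde a_{13}=(1,2,3),\qquad \tilde a_{34}=(5,6,7).
\]
The optimal value of \eqref{fbwm} is $8/47$. For every $s\in[12,13]$, it is attained by
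\[
\tilde w_1=\frac{(19,19,19)}{47},\quad \tilde w_2=\frac{(11,11,11)}{47},\quad \tilde w_3=\frac{(9,\,s,\,75-4s)}{47},\quad \tilde w_4=\frac{(3,3,3)}{47}.
\]
\end{proposition}
\begin{proof}
At any feasible point, the order constraints and the constraints at level $0$ give
\[
w_1^u\leq w_2^u+\epsilon,\qquad w_2^u\leq w_4^u+\epsilon,\qquad 9w_4^u\leq w_1^u+\epsilon .
\]
Hence $w_4^u\leq3\epsilon/8$, $w_2^u\leq11\epsilon/8$ and $w_1^u\leq19\epsilon/8$. The constraints for the pair $(1,3)$ at levels $0$ and $4/5$ now give
\[
3w_3^l\leq\frac{27}8\epsilon,\qquad \frac95\cdot\frac{w_3^u+4w_3^m}5\leq\frac{27}8\epsilon .
\]
So $(w_3^l+4w_3^m+w_3^u)/6\leq14\epsilon/8$. The normalization yields $1\leq(19+11+14+3)\epsilon/8$, that is, $\epsilon\geq8/47$.

The stated weights satisfy the order constraints and the normalization. We multiply them by $47$ and check that no deviation exceeds $8$.
\begin{itemize}
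\item For $(1,2)$, $(2,4)$ and $(1,4)$, all deviations equal $8$.
\item For $(3,4)$, the signed deviations are affine in $\alpha$. Their endpoint values $-6$, $s-18$ and $54-4s$ lie in $[-6,6]$.
\item For $(1,3)$, the number $19$ is compared with $75-4s$ and $27$ at level $0$, with $27$ and $11(9+4s)/25$ at level $4/5$, and with $2s$ at level $1$. All of these lie in $[23,27]$.
\end{itemize}
So every stated point is feasible with $\epsilon=8/47$.
\end{proof}

\section{Conclusions and Future Directions}
The linear minimax model has an analytical solution on every comparison system, and this solution is unique whenever the optimal value is nonzero. The known formula for one BWM expert is a special case. For almost all inconsistent crisp data, exactly $n$ judgments determine the solution locally, however many experts take part. For crisp data, no proper lasso can be left out of the general formula.

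Two questions remain. The first is to describe the optimal set of \eqref{fbwm} when $F$ has interior levels. The constraints then involve up to four variables, so our method does not apply. The second is to find acceptance thresholds for the consistency ratios defined by Theorem~\ref{ci}.

\begin{thebibliography}{99}
\bibitem{aspvall} Aspvall, B., and Shiloach, Y. (1980). A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. \emph{SIAM Journal on Computing}, 9(4):827--845.

\bibitem{charnes} Charnes, A., and Cooper, W.~W. (1962). Programming with linear fractional functionals. \emph{Naval Research Logistics Quarterly}, 9:181--186.

\bibitem{cottle} Cottle, R.~W., and Veinott, A.~F., Jr. (1972). Polyhedral sets having a least element. \emph{Mathematical Programming}, 3:238--249.

\bibitem{csatobozoki} Csat\'o, L., and Boz\'oki, S. (2026). Incomplete pairwise comparison matrices and their applications. arXiv:2603.26552.

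\bibitem{dadush} Dadush, D., Koh, Z.~K., Natura, B., and V\'egh, L.~A. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

\bibitem{krivulin} Krivulin, N. (2026). Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons. arXiv:2601.17999.

\bibitem{megiddo} Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. \emph{Journal of the ACM}, 31(1):114--127.

\bibitem{mikhailov2000} Mikhailov, L. (2000). A fuzzy programming method for deriving priorities in the analytic hierarchy process. \emph{Journal of the Operational Research Society}, 51(3):341--349.

\bibitem{mikhailov2004} Mikhailov, L. (2004). A fuzzy approach to deriving priorities from interval pairwise comparison judgements. \emph{European Journal of Operational Research}, 159(3):687--704.

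\bibitem{rkmult} Ratandhara, H.~M., and Kumar, M. (2024). An analytical framework for the multiplicative best-worst method. \emph{Journal of Multi-Criteria Decision Analysis}, 31(5--6):e1840.

\bibitem{rklinear} Ratandhara, H.~M., and Kumar, M. (2025). An analytical framework for the linear best-worst method and its application to achieve sustainable development goals--oriented agri-food supply chains. arXiv preprint, June 2025.

\bibitem{rkgeneral} Ratandhara, H.~M., and Kumar, M. (2025). A generalized analytical framework for the nonlinear best-worst method. Preprint.

\bibitem{rezaei2015} Rezaei, J. (2015). Best-worst multi-criteria decision-making method. \emph{Omega}, 53:49--57.

\bibitem{rezaei2016} Rezaei, J. (2016). Best-worst multi-criteria decision-making method: Some properties and a linear model. \emph{Omega}, 64:126--130.

\bibitem{safarzadeh} Safarzadeh, S., Khansefid, S., and Rasti-Barzoki, M. (2018). A group multi-criteria decision-making based on best-worst method. \emph{Computers \& Industrial Engineering}, 126:111--121.

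\bibitem{sharma} Sharma, V.~V., and Kumar, M. (2026). A linear $\alpha$-cut intervals based parsimonious fuzzy best-worst method with an application to warehouse location selection. arXiv:2607.22616.

\bibitem{shostak} Shostak, R. (1981). Deciding linear inequalities by computing loop residues. \emph{Journal of the ACM}, 28(4):769--779.

\bibitem{wu} Wu, Q., Liu, X., Zhou, L., Qin, J., and Rezaei, J. (2024). An analytical framework for the best-worst method. \emph{Omega}, 123:102974.
\end{thebibliography}
\end{document}
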